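# Fast Rates for Leader-Follower Games with Probit and Log-Concave Responses over Exponentially Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a random utility leader-follower game, the follower maximizes a utility that is influenced by the leader and perturbed by hidden shocks. Algorithms designed for exponentially large action spaces have relied on independent Gumbel shocks, which make the response an exponential family. We show that log-concavity of the joint distribution function of the shocks is enough. This covers probit with arbitrary covariance, nested logit, Gaussian mixed logit, and every log-concave density. Our algorithm, Centroid-Game, finds an $\varepsilon$-optimal strategy of the zero-sum game from $\widetilde O(d\sigma/\varepsilon)$ observed choices. Here $d$ is the dimension of the leader's strategy and $\sigma$ measures the fluctuation of the follower's realized utility. The algorithm knows neither the shock distribution nor the follower's intrinsic utilities, and the bound involves neither the number of actions nor a condition number. The rate is optimal up to logarithms, already for independent probit. Without log-concavity, $\Omega(d\sigma^2/\varepsilon^2)$ choices are necessary. The proofs rest on two dimension-free inequalities that bound the noise in the follower's response by the curvature of the leader's objective. They also give a $1/\varepsilon$ rate for two-stage stochastic linear programs with log-concave right-hand sides.

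**KEYWORDS:** Leader-follower games; Random utility; Probit; Log-concavity; Centroid-Game

## 1 INTRODUCTION

A leader who sets rewards or prices must anticipate the choices of people whose preferences are partly hidden. Random utility models describe such people by adding an unobserved shock to the utility of each action [24]. When an action is a route, a bundle, or a set of sites, there are exponentially many actions.

Li, Fink, Wood, Gomes and Xue [15] studied these games under independent Gumbel shocks, that is, in the logit model. Their XOR-Game algorithm feeds samples obtained from an NP oracle into stochastic gradient descent. For features of size $G$ and strategies of radius $R$, its guarantee calls for order $G^2R^2/\varepsilon^2$ samples. They left other shock distributions, probit in particular, for future work. The restriction matters most in large action spaces, because two routes that share most of their stops should have strongly correlated shocks.

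Outside the logit model there is generally no partition function, so methods based on counting [23] do not apply directly. General stochastic optimization does apply, but with quadratic dependence on $1/\varepsilon$. This is true of sample average approximation [22] and of recent stochastic cutting-plane methods [17]. Faster rates follow from strong convexity, which is known for some recourse problems with instance-dependent constants [21]. The closest precedent we know for a fast rate obtained from log-concavity is the analysis of the one-dimensional newsvendor problem by Levi, Perakis and Uichanco [14].

We propose Centroid-Game, which ***solves the zero-sum game against any follower with log-concave shocks from $\widetilde O(d\sigma/\varepsilon)$ observed choices, however many actions there are and however the shocks are correlated***. The leader's objective may be flat in some directions and nonsmooth in others. We prove that the follower's response can be noisy only in directions where the objective is curved. For probit, and more generally for log-concave factor models, we prove a sharper statement: the basic identity of the logit model survives as an inequality, with an explicit constant.

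We give two applications. Probit games with $2^n$ actions can be solved in time polynomial in the input length and $\sigma/\varepsilon$ with an NP oracle. Two-stage stochastic linear programs with log-concave right-hand sides need only $\widetilde O(d\sigma/\varepsilon)$ scenarios. Lower bounds show that the rate is nearly optimal and that log-concavity cannot be dropped.

## 2 PRELIMINARIES

Throughout, $c$ and $C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm.

### 2.1 Random Utility Model

The leader picks $r$ in a compact convex set $K\subset\mathbb R^d$ with nonempty interior. The follower has $N$ actions, with utilities $V_i(r)=\theta_i^Tr+\phi_i$. She draws an integrable shock vector $\xi\in\mathbb R^N$, whose distribution does not depend on $r$. Her choice and her realized utility are

$$I(r)\in\arg\max_i\,\{V_i(r)+\xi_i\},\qquad U(r)=\max_i\,\{V_i(r)+\xi_i\}.$$

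Ties are broken by any measurable rule. In one **observation**, the leader announces $r$, the follower draws fresh shocks, and the leader sees $\theta_{I(r)}$. The leader is not given $\phi$, $\xi$, $U(r)$, or the distribution of $\xi$.

### 2.2 Random Utility Leader-Follower Games

*2.2.1 Zero-sum Games.* The leader minimizes the convex function $L(r)=\mathbb E\,U(r)$. Let $r^*$ be a minimizer over $K$, and let $\Delta(r)=L(r)-L(r^*)$. A strategy is $\varepsilon$-optimal if $\Delta(r)\le\varepsilon$.

*2.2.2 Moment Matching Games.* To steer the mean of $\theta_{I(r)}$ toward a known target $\bar\theta$, the leader minimizes $L(r)-\bar\theta^Tr$, which has subgradient $\mathbb E\,\theta_{I(r)}-\bar\theta$. Under logit this is the KL objective of [15], up to a constant. In general it is the perturbed Fenchel–Young loss of [1], again up to a constant. Replacing every $\theta_i$ by $\theta_i-\bar\theta$ turns this into a zero-sum game, and changes neither the choices nor $U(r)-L(r)$. We therefore treat only zero-sum games.

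**Two-Stage Stochastic Programs.** Consider

$$\min_{r\in K}\ c_0^Tr+\mathbb E\,Q(\omega-Ar),\qquad Q(b)=\min\{q^Ty: Wy=b,\ y\ge0\},\tag{1}$$

where $Q$ is finite everywhere and $\omega$ is random. By duality, $Q(b)=\max_\pi\pi^Tb$ over the vertices $\pi$ of the dual polytope. So (1) is a zero-sum game whose actions are those vertices, with $\theta_\pi=c_0-A^T\pi$, $\phi_\pi=0$ and $\xi_\pi=\pi^T\omega$. One observation amounts to solving one second-stage linear program.

### 2.3 Log-Concave Shocks

We use Prékopa's theorem [20]: if $F(x,y)$ is log-concave, then so is $\int F(x,y)\,dy$.

**Definition 2.1.** The shocks are *log-concave at scale $\sigma$* if the distribution function $\Gamma(u)=\Pr[\xi_i\le u_i\text{ for all }i]$ is log-concave and

$$\mathbb E\exp\big(|U(r)-L(r)|/\sigma\big)\le2\quad\text{for all }r\in K.$$

By Prékopa's theorem, $\Gamma$ is log-concave whenever $\xi$ is a linear image of a vector with a log-concave density. This covers (1) when $\omega$ has such a density.

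The definition also covers all generalized extreme value models, including nested logit. For these, $-\log\Gamma(u)=\int\max_i w_ie^{-u_i}\,d\nu(w)$ for a measure $\nu$ on nonnegative vectors [7], and this is convex in $u$. Moreover $U(r)$ is a shifted Gumbel variable, so $\sigma=O(1)$. Adding an independent Gaussian vector preserves log-concavity of $\Gamma$, which covers Gaussian random coefficients.

**Definition 2.2.** The shocks form a *factor model at scale $\sigma$* if $\xi_i=a_i^Tg$, where $|a_i|\le1$ and $g$ has a log-concave density, in any dimension, that satisfies the Poincaré inequality

$$\operatorname{Var}u(g)\le\sigma^2\,\mathbb E|\nabla u(g)|^2\quad\text{for all smooth }u.$$

Means can be absorbed into $\phi$. Suppose every shock has variance at most $s^2$. Then:

- Gaussian shocks with any covariance form a factor model at scale $s$.
- Independent shocks with log-concave densities form one at scale $\sqrt{12}\,s$, by [3] and tensorization.
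- Shocks with any joint log-concave density form one at scale $O(s\sqrt{\log 2N})$, by [13].

## 3 CENTROID-GAME

A single choice is too noisy to justify a cutting plane. Centroid-Game therefore keeps a weight function on $K$, plays its centroid, and applies a soft cut after every observation. The cut is

$$h(s)=\frac1{1+\eta(e^s-1)},\qquad\eta=10^{-6}.$$

Since $h$ is log-concave, the weights remain log-concave. Paes Leme, Podimata and Schneider [18] used centroids of reweighted log-concave densities against corrupted feedback, and approximate centroids were used for optimization in [2]. A surrogate closely related to $-\log h$ appears in [10].

For a density with mean $\bar z$ and covariance $\Sigma$, call $z\in K$ a *$\kappa$-centroid* if $|\Sigma^{-1/2}(z-\bar z)|\le\kappa$.

> **Algorithm 1: Centroid-Game**
>
> **Input:** $K$. **Params:** $T,\lambda,\kappa$.
>
> 1. Set $w_0=1$ on $K$.
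> 2. For $t=1,\dots,T$:
>    - Play a $\kappa$-centroid $z_t$ of the density proportional to $w_{t-1}$.
>    - Observe $\vartheta_t=\theta_{I(z_t)}$.
>    - Set $w_t(r)=w_{t-1}(r)\,h\big(\lambda\,\vartheta_t^T(r-z_t)\big)$.
> 3. Return $z_t$ for a uniformly random $t\in\{1,\dots,T\}$.

Assume $0<\varepsilon\le\sigma$. The leader knows $\sigma$ and a bound $B\ge\max\{2\sigma,\max_K\Delta\}$. Given $\lambda$, we set

$$\alpha=\frac{\varepsilon}{3000},\qquad\kappa=\frac{\eta\lambda\alpha}2,\qquad T=\left\lceil\frac{d\log(B/\alpha)}{\eta\lambda\alpha}\right\rceil.\tag{2}$$

**Theorem 3.1.** *(Convergence for log-concave shocks) Let the shocks be log-concave at scale $\sigma$, and take $\lambda$ from Lemma 3.5. With probability at least $0.995$, Centroid-Game returns an $\varepsilon$-optimal strategy. Its number of observations is*

$$T=O\!\left(\frac{d\sigma}{\varepsilon}\,\log\frac B\varepsilon\,\log\frac{2\sigma}\varepsilon\right).$$

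**Theorem 3.2.** *(Convergence for probit and factor models) For a factor model at scale $\sigma$, the same guarantee holds with $\lambda=1/(2\sigma)$ and*

$$T=O\!\left(\frac{d\sigma}{\varepsilon}\,\log\frac B\varepsilon\right).$$

The sizes of the features and of $K$ enter only through $\log B$. In particular, the second bound holds uniformly over all probit models with variances at most $\sigma^2$, including singular ones.

The two theorems follow from the two inequalities below.

**Theorem 3.3.** *(Variance is bounded by curvature) Let the shocks be log-concave at scale $\sigma$. For $r_0,r_1\in K$, put*

$$J=\tfrac12\big(L(r_0)+L(r_1)\big)-L\big(\tfrac{r_0+r_1}2\big).$$

*Evaluate $U(r_0)$ and $U(r_1)$ on the same shock vector. Then for every $\ell\ge8$,*

$$\operatorname{Var}\big(U(r_1)-U(r_0)\big)\le C\ell\sigma\big(J+\sigma e^{-\ell/2}\big).$$

Optimizing over $\ell$ gives the bound $C\sigma J\log(e+\sigma/J)$.

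**Theorem 3.4.** *(Comparison with logit) Consider a factor model at scale $\sigma$, and let $f(v)=\mathbb E\max_i(v_i+\xi_i)$. Fix $v,t\in\mathbb R^N$, and let $I$ maximize $v_i+\xi_i$. Then*

$$f(v+t)-f(v)\ \ge\ 2\sigma\log\mathbb E\exp\!\Big(\frac{t_I}{2\sigma}\Big).$$

In the logit model, $f(v+t)-f(v)=\log\mathbb E e^{t_I}$ exactly. Thus a probit follower gains at least as much from any change of rewards as a logit follower with temperature $2\sigma$ and the same initial choice probabilities.

We also need two lemmas. The first is a form of the central condition from statistical learning [25]. The second is proved in the supplementary materials.

**Lemma 3.5.** *Let the shocks be log-concave at scale $\sigma$, and let $0<\alpha\le\sigma$. Put $\ell=8+2\log(\sigma/\alpha)$ and $\lambda=c/(\sigma\ell)$, for a sufficiently small absolute $c\le1$. For all $z,r\in K$ with $\Delta(r)\le\alpha$,*

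$$\mathbb E\,e^{\lambda(U(r)-U(z))}\le\exp\big(\lambda(3\alpha-\Delta(z))/2\big).$$

**Lemma 3.6.** *If a real random variable $s$ has a log-concave density and $|\mathbb Es|\le\kappa\sqrt{\operatorname{Var}s}$, then $\mathbb E\,h(s)\le1+2\kappa$.*

Variance inequalities were derived from Prékopa-type inequalities in [4], following [5]. We apply this idea with the follower's own realized utility as the tilting potential.

*Proof of Theorem 3.3.* Rescale so that $\sigma=1$, and let $r_{1/2}$ be the midpoint. For $j\in\{0,\frac12,1\}$, write $U_j=U(r_j)$ and $Y_j=U_j-L(r_j)$. Let $S=\sum_j|Y_j|$, and let $\mathcal G$ be the event that all three $|Y_j|$ are at most $\ell$. Hölder's inequality gives $\mathbb Ee^{S/3}\le2$, and Markov's gives $\Pr[\mathcal G^c]\le6e^{-\ell}$. By Cauchy–Schwarz,

$$\mathbb E\big[(1+S)^2e^{S/8}\,\mathbf 1_{\mathcal G^c}\big]\le Ce^{-\ell/2}.\tag{3}$$

The variance in question is at most $\mathbb ES^2\le C$, so we may assume $J\le1$.

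Put $\beta=1/\ell$ and

$$\Phi(r)=\mathbb Ee^{-\beta U(r)}=\int_{\mathbb R}\beta e^{-\beta y}\,\Gamma\big(y\mathbf 1-V(r)\big)\,dy.$$

The integrand is log-concave in $(y,r)$, so $\Phi$ is log-concave. Define

$$b_j=\frac{e^{-\beta U_j/2}}{\sqrt{\Phi(r_j)}}\quad(j=0,1),\qquad D=\frac{U_0+U_1}2-U_{1/2}.$$

Then $\mathbb Eb_j^2=1$ and $\mathbb ED=J$. Convexity of $U$ gives $D\ge0$, and $J\le1$ gives $D\le1+S$. Consider

$$Z=b_0b_1e^{\beta D}=\frac{e^{-\beta U_{1/2}}}{\sqrt{\Phi(r_0)\Phi(r_1)}}.$$

Log-concavity of $\Phi$ says that $\mathbb EZ\ge1$. Jensen's inequality gives $\Phi(r_j)\ge e^{-\beta L(r_j)}$, so $Z\le e^{\beta J-\beta Y_{1/2}}$. Therefore

$$\tfrac12\mathbb E(b_0-b_1)^2=1-\mathbb E b_0b_1\le\mathbb E\big[Z(1-e^{-\beta D})\big]\le\beta\,\mathbb E[ZD]\le C\beta\big(J+e^{-\ell/2}\big).\tag{4}$$

The last step uses $Z\le e^2$ on $\mathcal G$, and (3) on its complement.

It remains to bound the left side of (4) from below. By Jensen's inequality, $1\le\mathbb Ee^{-\beta Y_j}\le2^\beta$. Hence

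$$\log(b_0/b_1)=\tfrac\beta2\,(Y_1-Y_0-m)$$

for a constant $m$ with $|m|\le\log2$. On $\mathcal G$ we also have $b_j\ge e^{-1/2}2^{-1/16}\ge\frac12$, so there $|b_0-b_1|\ge\frac\beta4|Y_1-Y_0-m|$. Using (3) again,

$$\operatorname{Var}(U_1-U_0)\le\mathbb E(Y_1-Y_0-m)^2\le\frac{16}{\beta^2}\,\mathbb E(b_0-b_1)^2+Ce^{-\ell/2}.$$

Substituting (4) completes the proof. □

*Proof of Lemma 3.5.* Take $\sigma=1$, $r_0=z$ and $r_1=r$, and keep the notation above. Let $Y=Y_1-Y_0$. We have $J\le(\Delta(z)+\alpha)/2$ and $e^{-\ell/2}\le\alpha$. For $\lambda\le1/\ell$, combine the inequality $e^x\le1+x+\frac12x^2e^{|x|}$ with (3) and Theorem 3.3:

$$\log\mathbb Ee^{\lambda Y}\le\tfrac12\lambda^2\big(e^2\operatorname{Var}Y+Ce^{-\ell/2}\big)\le C_1\lambda^2\ell\,(\Delta(z)+\alpha).$$

Here $C_1\ge1$ is absolute. Take $\lambda=1/(2C_1\ell)$, and add $\lambda(L(r)-L(z))\le\lambda(\alpha-\Delta(z))$. □

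The next proof uses the $L^2$ method for log-concave measures, as in [6], and the convex duality of choice models [11].

*Proof of Theorem 3.4.* **Step 1: smoothing.** Let $g_k=g+\gamma/k$, where $\gamma$ is an independent standard Gaussian vector. Its density is $e^{-\psi}$ with $\psi$ smooth and convex. It satisfies the Poincaré inequality with $\sigma_k^2=\sigma^2+k^{-2}$. Define

$$\Psi(x)=\frac1k\log\sum_ie^{k(v_i+a_i^Tx)},\qquad\pi_i(x)=e^{k(v_i+a_i^Tx-\Psi(x))},\qquad f_k(v)=\mathbb E\Psi(g_k).$$

In Steps 1–3, functions of $x$ inside expectations are evaluated at $g_k$. Differentiation gives

$$|\nabla\Psi|\le1,\qquad\nabla^2\Psi=k\operatorname{Cov}_\pi(a),\qquad\nabla f_k=\mathbb E\pi,\qquad t^T\nabla^2f_k\,t=k\,\mathbb E\operatorname{Var}_\pi(t).$$

**Step 2: a Hessian bound.** For smooth compactly supported $\varphi$, let $\mathcal A\varphi=\operatorname{tr}\nabla^2\varphi-\nabla\psi^T\nabla\varphi$. Write $\|\cdot\|$ for the $L^2$ norm under the law of $g_k$, using the Frobenius norm on matrices. We use three standard facts:

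$$\mathbb E[u\,\mathcal A\varphi]=-\mathbb E[\nabla u^T\nabla\varphi],\qquad\|\nabla\varphi\|\le\sigma_k\|\mathcal A\varphi\|,\qquad\|\nabla^2\varphi\|\le\|\mathcal A\varphi\|.$$

The first is integration by parts. The second follows from the first, with $u=\varphi-\mathbb E\varphi$, and the Poincaré inequality. The third follows from convexity of $\psi$ and Bochner's identity

$$\|\mathcal A\varphi\|^2=\|\nabla^2\varphi\|^2+\mathbb E[\nabla\varphi^T\nabla^2\psi\,\nabla\varphi].$$

In addition, the functions $\mathcal A\varphi$ are dense among the mean-zero functions in $L^2$. This is because a square-integrable solution of $\mathcal Au=0$ is constant; see [6].

Although $\nabla^2\Psi$ can be of order $k$, integration by parts with $u=\nabla\Psi^T\nabla\varphi$ controls it on average:

$$\mathbb E[\nabla\varphi^T\nabla^2\Psi\,\nabla\varphi]=-\mathbb E[(\nabla\Psi^T\nabla\varphi)\,\mathcal A\varphi]-\mathbb E[\nabla\Psi^T\nabla^2\varphi\,\nabla\varphi]\le2\sigma_k\|\mathcal A\varphi\|^2.\tag{5}$$

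Let $\bar t(x)=\sum_i\pi_i(x)t_i$. Then $\nabla\bar t^{\,T}\nabla\varphi=k\operatorname{Cov}_\pi(t,a^T\nabla\varphi)$. By Cauchy–Schwarz and (5),

$$\big(\mathbb E[\bar t\,\mathcal A\varphi]\big)^2\le\mathbb E[k\operatorname{Var}_\pi t]\;\mathbb E[\nabla\varphi^T\nabla^2\Psi\,\nabla\varphi]\le2\sigma_k\,(t^T\nabla^2f_k\,t)\,\|\mathcal A\varphi\|^2.$$

By density, $\operatorname{Var}\bar t\le2\sigma_k\,t^T\nabla^2f_k\,t$. Put $\lambda_k=1/(2\sigma_k+1/k)$. The law of total variance now gives, for all $v$ and $t$,

$$\operatorname{Var}_{\nabla f_k(v)}(t)=\operatorname{Var}\bar t+\mathbb E\operatorname{Var}_\pi t\le\lambda_k^{-1}\,t^T\nabla^2f_k(v)\,t.\tag{6}$$

**Step 3: integration.** Let $p=\nabla f_k(v)$, let $q$ be a positive probability vector, and put $p_\tau=p+\tau(q-p)$ for $\tau\in[0,1]$.

On the hyperplane $v+\mathbf 1^\perp$, the function $u\mapsto f_k(u)-p_\tau^Tu$ has a positive definite Hessian. It is coercive there because $f_k(u)-\max_iu_i$ is bounded below. Its minimizer $v_\tau$ is therefore unique and smooth in $\tau$. Since $\nabla f_k$ is always a probability vector, the minimizer satisfies $\nabla f_k(v_\tau)=p_\tau$. In particular $v_0=v$ and $\nabla^2f_k(v_\tau)\dot v_\tau=q-p$.

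Let

$$e_\tau=(q-p)^T\dot v_\tau=\dot v_\tau^T\nabla^2f_k(v_\tau)\dot v_\tau,\qquad\chi_\tau=\sum_i\frac{(q_i-p_i)^2}{p_{\tau,i}}.$$

Cauchy–Schwarz and (6) give $e_\tau^2\le\chi_\tau\operatorname{Var}_{p_\tau}(\dot v_\tau)\le\chi_\tau e_\tau/\lambda_k$. Hence $e_\tau\le\chi_\tau/\lambda_k$. By convexity at $v_1$,

$$\begin{aligned}f_k(v+t)-f_k(v)&\ge q^Tt+f_k(v_1)-f_k(v_0)-q^T(v_1-v_0)\\&=q^Tt-\int_0^1(1-\tau)e_\tau\,d\tau\\&\ge q^Tt-\lambda_k^{-1}KL(q\|p).\end{aligned}$$

The last line uses Taylor's formula $KL(q\|p)=\int_0^1(1-\tau)\chi_\tau\,d\tau$. Choosing $q_i\propto p_ie^{\lambda_kt_i}$ yields

$$f_k(v+t)-f_k(v)\ge\lambda_k^{-1}\log\mathbb E\sum_i\pi_ie^{\lambda_kt_i}.\tag{7}$$

**Step 4: the limit.** Fix $\delta\in(0,1)$, and apply (7) at $v+\delta t$ with increment $(1-\delta)t$. As $k\to\infty$, we have $f_k\to f$ and $\lambda_k\to1/(2\sigma)$. For each value of $(g,\gamma)$, the weights $\pi(g_k)$ concentrate on the maximizers $j$ of $v_j+\delta t_j+\xi_j$. Each such $j$ has $t_j\ge t_I$, whichever maximizer $I$ of $v+\xi$ was selected. Fatou's lemma gives

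$$f(v+t)-f(v+\delta t)\ge2\sigma\log\mathbb E\,e^{(1-\delta)t_I/(2\sigma)}.$$

Let $\delta\to0$. □

*Proof of Theorems 3.1 and 3.2.* In both settings $\lambda\varepsilon\le1$, and for all $z,r\in K$ with $\Delta(r)\le\alpha$,

$$\mathbb E\exp\big(\lambda\,\theta_{I(z)}^T(r-z)\big)\le\exp\big(2\lambda\alpha-\lambda\Delta(z)/2\big).\tag{8}$$

For log-concave shocks this follows from Lemma 3.5, because $\theta_{I(z)}^T(r-z)\le U(r)-U(z)$. For factor models it follows from Theorem 3.4 with $v=V(z)$ and $t=V(r)-V(z)$.

Condition on $\vartheta_t$ and the past, and draw $r$ from the density proportional to $w_{t-1}$. The variable $\lambda\vartheta_t^T(r-z_t)$ is either identically zero or satisfies the hypothesis of Lemma 3.6. Hence, whatever choices are observed,

$$\int_Kw_T\le e^{2\kappa T}\operatorname{vol}K.$$

Let $K_\alpha=r^*+(\alpha/B)(K-r^*)$. By convexity, $\Delta\le\alpha$ on $K_\alpha$. Jensen's inequality and (2) give

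$$\frac1{\operatorname{vol}K_\alpha}\int_{K_\alpha}\log w_T\le d\log\frac B\alpha+2\kappa T\le2\eta\lambda\alpha T.\tag{9}$$

On the other hand, $\log h(s)\ge\eta(1-e^s)$ and $e^{2\lambda\alpha}\le1+3\lambda\alpha$. So for each $r\in K_\alpha$, inequality (8) implies

$$\mathbb E\log w_T(r)\ge\eta\sum_{t=1}^T\Big(\mathbb E\big[1-e^{-\lambda\Delta(z_t)/2}\big]-3\lambda\alpha\Big).$$

Average this over $K_\alpha$ and compare with (9). The output $\hat r$ satisfies

$$\mathbb E\big[1-e^{-\lambda\Delta(\hat r)/2}\big]\le5\lambda\alpha.$$

Since $1-e^{-\lambda\varepsilon/2}\ge\lambda\varepsilon/3$, Markov's inequality gives $\Pr[\Delta(\hat r)>\varepsilon]\le15\alpha/\varepsilon=0.005$. □

Both derivations of (8) leave a factor $e^{\lambda\alpha/2}$ unused. The theorems therefore tolerate a sampler, such as XOR-sampling, that inflates each choice probability by at most this factor. The permitted bias does not depend on the features or on $K$.

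When the shocks themselves are available, as in (1), ordinary sample average approximation also attains the fast rate.

**Theorem 3.7.** *(Sample average approximation) Let the shocks be log-concave at scale $\sigma$. Let $G\ge2\sigma$ bound $|\theta_i^T(r-r')|$ for all $i$ and all $r,r'\in K$. Let $\hat L$ be the average of $U$ over $M$ independent shock vectors, where*

$$M\ge C\,\frac\sigma\varepsilon\,\log\frac{2\sigma}\varepsilon\,\Big(d\log\frac G\varepsilon+\log\frac1\gamma\Big).$$

*With probability at least $1-\gamma$, every minimizer of $\hat L$ on $K$ is $\varepsilon$-optimal.*

*Proof.* Take $\alpha$ from (2) and $\lambda$ from Lemma 3.5. Both $L$ and $\hat L$ are 1-Lipschitz for the seminorm $\max_i|\theta_i^Tu|$. In this seminorm, $K$ has an $\alpha$-net of size at most $(1+2G/\alpha)^d$.

If some minimizer has gap above $\varepsilon$, then some net point $z$ has $\Delta(z)>\varepsilon-\alpha$ and $\hat L(r^*)-\hat L(z)\ge-\alpha$. For a fixed $z$ with this gap, Lemma 3.5 and Markov's inequality bound the probability of the latter event by

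$$\exp\big(M\lambda(3\alpha-\varepsilon/2)\big)\le e^{-M\lambda\varepsilon/4}.$$

A union bound over the net completes the proof. □

Finally, we account for computation. The proof is in the supplementary materials.

**Theorem 3.8.** *(Running time and NP queries) Let $K$ be a polytope given by rational inequalities, and let the features be rational. Centroid-Game can be implemented with success probability $0.99$ in time polynomial in $T$ and the bit lengths of the data.*

*Suppose further that $N=2^n$, that circuits compute $\theta_i$ and $\phi_i$ from $i$, and that the shocks are independent $\mathcal N(0,\sigma^2)$. Then the follower can be simulated, and the game is solved in randomized time polynomial in the input length and $\sigma/\varepsilon$ with an NP oracle.*

## 4 LOWER BOUNDS

In this section, an algorithm *solves* a family of games if it returns an $\varepsilon$-optimal strategy with probability at least $0.99$ on each member. It may be adaptive and randomized. Both constructions have $2d$ actions $(j,\pm)$ with features $\pm e_j$, and both admit $B=2\sigma$.

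**Theorem 4.1.** *(Probit) Let $\varepsilon\le\sigma/125$. Solving games with independent $\mathcal N(0,\sigma^2)$ shocks requires at least $d\sigma/(200\,\varepsilon\log2d)$ observations.*

*Proof.* Take $\sigma=1$, $b=\sqrt{125\varepsilon}\le1$ and $K=[-b,b]^d$. For an unknown $\mu\in K$, let $V_{j,\pm}(r)=\pm(r_j-\mu_j)$. Write $\rho(r)=|r-\mu|^2/d$, so that $\rho(r)\le4b^2\le4$.

At $r=\mu$ the follower's choice is uniform. Theorem 3.4 therefore gives

$$L(r)-L(\mu)\ge2\log\Big(\frac1d\sum_j\cosh\frac{r_j-\mu_j}2\Big)\ge2\log\Big(1+\frac{\rho(r)}8\Big)\ge\frac{\rho(r)}5.$$

An algorithm that solves these games thus has $\mathbb E\rho(\hat r)\le5\varepsilon+0.04b^2=0.08b^2$ for every $\mu$.

We next bound the information in one observation. Let $P_i$ be the probability of choice $i$, and let $m_i=\mathbb E[\xi\mid I=i]$. Differentiating the Gaussian density shows that $\nabla_V\log P_i=m_i$. By Jensen's inequality,

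$$e^{|m_i|^2}\le\mathbb E[e^{m_i^T\xi}\mid I=i]\le e^{|m_i|^2/2}/P_i,$$

so $|m_i|^2\le2\log(1/P_i)$. At every query, the Fisher information about $\mu$ therefore has trace at most $2\sum_iP_i|m_i|^2\le4\log2d$. Scores of successive observations are martingale differences, so $T$ adaptive observations have total trace at most $4T\log2d$.

Give the coordinates of $\mu$ independent priors with density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$. Each prior has Fisher information $\pi^2/b^2$. The van Trees inequality [9] states that $\mathbb E(\hat r_j-\mu_j)^2\ge1/(\mathcal I_j+\pi^2/b^2)$, where $\mathcal I_j$ is the prior average of the information about $\mu_j$ in the observations. Averaging over $j$ and using convexity of $1/x$,

$$0.08b^2\ge\mathbb E\rho(\hat r)\ge\frac1{4T\log(2d)/d+\pi^2/b^2}.$$

Hence $4T\log2d\ge(12.5-\pi^2)\,d/(125\varepsilon)$, which gives the claim. □

**Theorem 4.2.** *(Without log-concavity) Let $\varepsilon\le\sigma/40$. Solving games with an unknown shock distribution, subject only to $|U(r)-L(r)|\le\sigma/2$ on $K$, requires at least $d\sigma^2/(2400\,\varepsilon^2)$ observations.*

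*Proof.* We use the standard hypercube testing argument. Take $\sigma=1$, $\phi=0$, $K=[-\frac14,\frac14]^d$ and $\beta=20\varepsilon\le\frac12$. Draw $b\in\{\pm1\}^d$ uniformly. One action receives shock 1 and all others receive 0. Action $(j,\pm)$ is the favored one with probability $(1\mp\beta b_j)/(2d)$.

The follower always takes the favored action. Thus $U(r)\in[\frac34,\frac54]$ and $L(r)=1-\beta b^Tr/d$. An $\varepsilon$-optimal $r$ has at most $d/5$ coordinates with $b_jr_j\le0$. For an algorithm that solves these games, the expected number of such coordinates is at most $0.21d$.

Flipping $b_j$ changes the law of one observation by KL divergence $\frac\beta d\log\frac{1+\beta}{1-\beta}\le3\beta^2/d$. If $T\le d/(6\beta^2)$, Pinsker's inequality bounds the total variation distance between the two transcripts by $\frac12$. Each coordinate then has $b_j\hat r_j\le0$ with probability at least $\frac14$, a contradiction. □

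## 5 CONCLUSION

For followers with log-concave shocks, the sample complexity of zero-sum and moment matching games is $d\sigma/\varepsilon$ up to logarithmic factors. This holds for any number of actions and any correlation, and the leader need not know the shock distribution. It extends provable optimization in the setting of [15] to probit followers, and it gives a fast rate for two-stage stochastic linear programming. The exact logarithmic factors remain open. Our constants are far from practical, and the results do not cover nonconvex general-sum objectives.

## SUPPLEMENTARY MATERIALS

*Proof of Lemma 3.6.* Let $\varsigma^2=\operatorname{Var}s$, and first suppose $\mathbb Es=0$. A log-concave density on the line is at most $1/\varsigma$, and has mass at least $1/e$ on each side of its mean [16, Lemmas 5.4 and 5.5]. Since $1/e-1/15>0.3$,

$$\Pr[s\ge\varsigma/15]\ge0.3,\qquad\Pr[s\le-\varsigma/15]\ge0.3.\tag{10}$$

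Put $s_0=\log((1-\eta)/\eta)$, which lies between 13 and 14. We have $h\le1/(1-\eta)$ everywhere, and $h\le1/(2(1-\eta))$ on $[s_0,\infty)$. If $\varsigma\ge15s_0$, then (10) gives $\mathbb Eh(s)\le0.85/(1-\eta)<1$.

For smaller $\varsigma$, we use the pointwise bound

$$h(x)\le1-\eta x+\eta^2x^2-\tfrac\eta6\min\{x^2,1\}\,\mathbf 1_{x\le0}.\tag{11}$$

To verify it, note that $h(0)=1$, $h'(0)=-\eta$, and $h''(x)=\eta e^x(\eta e^x-1+\eta)h(x)^3$. So $h$ is concave on $(-\infty,s_0]$, and $h''\le-\eta/3$ on $[-1,0]$. This proves (11) for $x\le s_0$. For $x\ge s_0$, we have $h(x)\le\frac34\le1-\eta x+\eta^2x^2$.

If $\varsigma<15s_0$, then (10) and (11) give

$$\mathbb Eh(s)\le1+\eta^2\varsigma^2-\frac\eta{20}\min\Big\{\frac{\varsigma^2}{225},1\Big\}\le1+\eta\varsigma^2\Big(\eta-\frac1{4500s_0^2}\Big)\le1.$$

Finally, suppose $|\mathbb Es|\le\kappa\varsigma$. Shifting a unimodal density bounded by $1/\varsigma$ through a distance of at most $\kappa\varsigma$ changes it by at most $\kappa$ in total variation. Since $0\le h\le2$, the lemma follows. □

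*Proof of Theorem 3.8.* Each $w_t$ is an explicit log-concave function on $K$, and $\log w_t$ has Lipschitz constant at most $T\lambda\max_i|\theta_i|$. Log-concave rounding and sampling [16] produce samples from it, within any inverse-polynomial total variation distance, in polynomial time. The average $z$ of $M$ exact samples satisfies $\mathbb E|\Sigma^{-1/2}(z-\bar z)|^2=d/M$. Taking $M=CdT/\kappa^2$ and a sufficiently small sampling error makes all $T$ averages $\kappa$-centroids with probability at least $0.998$. By (2), $d/\kappa=O(T)$, so the total time is polynomial.

To simulate the follower, we perturb and maximize [19], using limited independence as in min-wise hashing [12]. For each observation, draw a fresh random polynomial $H$ of degree less than $k$ over $GF(2^m)$, where $m\ge n$. Its values $H(i)$ are uniform and $k$-wise independent. Read $H(i)$ as an integer, and let $\tilde\xi_i$ be the $\mathcal N(0,\sigma^2)$ quantile at $(H(i)+\frac12)2^{-m}$, computed to precision $\sigma2^{-m}$. The map $i\mapsto V_i(r)+\tilde\xi_i$ has a polynomial-size circuit. Binary search with an NP oracle finds its lexicographically first maximizer.

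There are two sources of error.

- *Limited independence.* Given $H(i)$, the event that $i$ wins is a product event in the other values, which are $(k-1)$-wise independent. Such a distribution matches the probability of every product event under full independence to within $2^{-\Omega(k)}$ [8]. Summing over $i$ bounds the total variation error by $2^{n-\Omega(k)}$.
- *Rounding.* Under full independence, couple each $\tilde\xi_i$ to an exact Gaussian through the quantile map. Except with probability $O(2^{n-m/2})$, all rounding errors are $O(\sigma2^{-m/2})$. Any two exact perturbed utilities are this close with probability $O(2^{-m/2})$. The winner therefore changes with probability $O(2^{2n-m/2})$.

With $k,m=O(n+\log T)$, the total error over $T$ observations is at most $0.003$. Together with Theorem 3.2, this gives success probability at least $0.99$. A valid $B$ of polynomial bit length follows from the description of $K$ and the output lengths of the circuits, so $T$ is polynomial in the input length and $\sigma/\varepsilon$. □
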